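# The Sharp Large-Bandwidth Error of Gaussian RBF Centered Kernel Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest possible difference between Gaussian RBF and linear Centered Kernel Alignment (CKA), with asymptotically exact constants at every bandwidth. For $N$ examples in dimension $p$ with eccentricity $\rho$, the worst-case transition to linear behavior occurs at bandwidths $\sigma$ of order $\rho\min(N,p)^{1/4}$. Eccentricity alone therefore does not bound the nonlinear range. A single feature accounts for the dependence on dimension: once the squared distance to the centroid is appended to the representation, linear CKA matches Gaussian CKA to within $(\rho/\sigma)^2/\sqrt2$.

## 1 Introduction

CKA measures the similarity of two kernels [1], and is widely used to compare learned feature representations [2]. The two usual base kernels, linear and Gaussian RBF, often give similar values. It is useful to know when they must.

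Alvarez [3] proved that, for a fixed representation and any positive semi-definite kernel $L$,
$$\mathrm{CKA}(K_{G(\sigma)},L)=\mathrm{CKA}(K_{\rm lin},L)+O(1/\sigma^2)\qquad(\sigma\to\infty),$$
and similarly when both kernels are Gaussian. The preprint argues heuristically that the residual is controlled by $(\rho/\sigma)^2$, where the eccentricity $\rho$ is the ratio of maximum to median pairwise distance. The strongest subsequent statement known to us is that of the journal version, as restated in [4, Theorem 1]. It bounds the residual by $C(\rho/\sigma)^2$ for $\rho/\sigma\le2$, with an unspecified constant $C$ said not to depend on the representation.

We show that such a constant cannot be independent of both $N$ and $p$. Its optimal value is, to within an additive $3/2$,
$$\tfrac18\sqrt n\,(1-n/N),\qquad n=\min(p,N/3).$$
We also find the worst-case difference as a function of bandwidth, up to a factor that tends to $1$ uniformly as $\min(N,p)\to\infty$. This function is the same for one Gaussian kernel as for two. The proof gives a dimension-free replacement for the limit theorem. It also gives a two-sided estimate for each individual representation, which addresses the question in [3] of which characteristics besides eccentricity determine the size of the difference.

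Large-bandwidth limits for a fixed data set have also been studied for kernel spectra [5], the Hilbert–Schmidt Independence Criterion (HSIC) [6], and kernel PCA [4]. For random high-dimensional data with concentrated distances, HSIC reduces to its linear version [7]. The closest antecedent of our added feature is due to El Karoui [8], whose approximation of random distance-kernel matrices with concentrated norms contains a rank-one term built from the squared norms. See also [9] on noise with fluctuating norms. Our estimates are deterministic, hold for all data, and identify the largest possible effect of that term on CKA.

## 2 Background and notation

### 2.1 Feature representations

A representation of $N\ge3$ examples is a matrix $X\in\mathbb R^{N\times p}$ with rows $x_i$, mean row $\bar x$, and median pairwise distance $d_X>0$. The median may be taken with or without the pairs $i=j$. The eccentricity is $\rho_X=\operatorname{diam}(X)/d_X$. A second representation of the same examples is denoted $Y$.

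### 2.2 Kernels and CKA

As in [2], [3], bandwidth is measured in units of median distance:
$$K_{\rm lin}=(x_i\cdot x_j)_{i,j},\qquad K_{G(\sigma)}=\Big(e^{-|x_i-x_j|^2/(2\sigma^2d_X^2)}\Big)_{i,j}.$$
The corresponding matrices for $Y$ are $L_{\rm lin}$ and $L_{G(\sigma)}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\circ$ for the entrywise product. With $H=I-\frac1N\mathbf 1\mathbf 1^T$ and $\overline K=HKH$,
$$\mathrm{CKA}(K,L)=\frac{\langle\overline K,\overline L\rangle}{\|\overline K\|\,\|\overline L\|}.$$
This agrees with the column-centered definition in [3], because $\operatorname{tr}(HKHL)=\langle\overline K,\overline L\rangle$.

Call $L$ *admissible* if it is positive semi-definite (p.s.d.) and $\overline L\ne0$. For admissible $P,Q$, put
$$D(P,Q)=\sup_{L\text{ admissible}}|\mathrm{CKA}(P,L)-\mathrm{CKA}(Q,L)|.$$
This satisfies the triangle inequality. We often use the fact that two p.s.d. matrices have nonnegative inner product.

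### 2.3 The lifted representation

Set
$$z_i=\frac{x_i-\bar x}{\sigma d_X},\qquad A=(z_i\cdot z_j)_{i,j},\qquad u_i=|z_i|^2,\qquad \psi=\tfrac12Hu.$$
Then $A$ is a positive multiple of $\overline{K_{\rm lin}}$. The $z_i$ have mean zero, so for any $\delta\ge\rho_X/\sigma$,
$$|z_i-z_j|\le\delta,\qquad u_i\le\delta^2.\tag{1}$$
The *lifted representation* has rows $(z_i,\frac12|z_i|^2)\in\mathbb R^{p+1}$. Its centered linear Gram matrix is
$$K_{\rm lift}=A+\psi\psi^T.$$

## 3 Proof of the sharp bound and derivation of a bandwidth criterion

Section 3.1 treats the worst case over representations. Section 3.2 treats a given representation.

### 3.1 Worst-case error of the linear CKA approximation

Let $E_1(N,p,\delta)$ be the supremum of $D(K_{G(\sigma)},K_{\rm lin})$ over $X\in\mathbb R^{N\times p}$ and $\sigma$ with $\rho_X/\sigma\le\delta$. Let $E_2(N,p,\delta)$ be the supremum of
$$|\mathrm{CKA}(K_{G(\sigma_1)},L_{G(\sigma_2)})-\mathrm{CKA}(K_{\rm lin},L_{\rm lin})|$$
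over $X,Y\in\mathbb R^{N\times p}$ and bandwidths with $\rho_X/\sigma_1\le\delta$ and $\rho_Y/\sigma_2\le\delta$. Define
$$n=\min(p,N/3),\qquad \Lambda=\sqrt n\Big(1-\frac nN\Big),\qquad \lambda=\frac{\Lambda\delta^2}{8},\qquad \Phi(t)=\frac t{\sqrt{1+t^2}}.$$

**Theorem 1.** *For all $N\ge3$, $p\ge1$, $\delta>0$ and $k\in\{1,2\}$,*
$$\Phi(\lambda)-\delta^2\ \le\ E_k(N,p,\delta)\ \le\ \Phi(\lambda)+\tfrac{3k}2\delta^2.\tag{2}$$
*As $\min(N,p)\to\infty$, the ratio $E_k/\Phi(\lambda)$ tends to $1$ uniformly in $\delta>0$.*

In particular, at every bandwidth,
$$|\mathrm{CKA}(K_{G(\sigma)},L)-\mathrm{CKA}(K_{\rm lin},L)|\le\Big(\frac\Lambda8+\frac32\Big)\Big(\frac{\rho_X}\sigma\Big)^2,$$
and no constant below $\Lambda/8-1$ works, even for small $\rho_X/\sigma$. The factor $\Lambda$ disappears after lifting.

**Theorem 2.** *For every $X$ and every $\sigma>0$,*
$$D(K_{G(\sigma)},K_{\rm lift})\le\frac1{\sqrt2}\Big(\frac{\rho_X}\sigma\Big)^2.$$

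Since the bound is uniform in $L$, it applies to each of two Gaussian kernels in turn.

Lemma 1 reduces CKA differences to angles, and Lemma 2 then yields Theorem 2. Lemma 3 bounds the size of the added feature, which leads to Theorem 1. The upper bound for two Gaussian kernels needs a further argument, given in Appendix B.

**Lemma 1.** *Let $P,Q$ be nonzero, centered p.s.d. matrices, and let $\theta$ be the angle between them. Then*
$$\frac{\sin\theta}{\sqrt2}\le D(P,Q)\le\sin\theta=\min_{c\in\mathbb R}\frac{\|cP-Q\|}{\|Q\|}.$$

*Proof.* The angles $\theta_1\le\theta_2$ that $\overline L$ makes with $P$ and $Q$ lie in $[0,\pi/2]$ and differ by at most $\theta$. Hence
$$\cos\theta_1-\cos\theta_2=\int_{\theta_1}^{\theta_2}\sin t\,dt\le\int_{\pi/2-\theta}^{\pi/2}\sin t\,dt=\sin\theta.$$
For the lower bound, split $M=P/\|P\|-Q/\|Q\|$ into its positive and negative spectral parts, $M=M_+-M_-$. Both parts are centered and p.s.d. Taking $L$ to be the one of larger norm gives
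$$D(P,Q)\ge\|M\|/\sqrt2=\sqrt2\sin(\theta/2)\ge\sin\theta/\sqrt2.\qquad\Box$$

**Lemma 2.** *Let $\delta\ge\rho_X/\sigma$, $c=(1+e^{-\delta^2})/2$ and $\eta=\tanh(\delta^2/2)$. Then*
$$\|c^{-1}\overline{K_{G(\sigma)}}-K_{\rm lift}\|\le\sqrt2\,\eta\,\|K_{\rm lift}\|.$$

*Proof.* Let $g_i=e^{-u_i/2}$. The standard factorization of the Gaussian entries as $g_ig_je^{A_{ij}}$, together with $e^s=1+s\int_0^1e^{ts}dt$, gives
$$K_{G(\sigma)}=gg^T+W\circ A,\qquad W_{ij}=\int_0^1\exp\Big(-(1-t)\frac{u_i+u_j}2-t\frac{|z_i-z_j|^2}2\Big)dt.\tag{3}$$
By Eq. 1, $W_{ij}$ lies in $[e^{-\delta^2},1]=[c-c\eta,\,c+c\eta]$. Centering fixes $A$ and does not increase the norm, so
$$\|\overline{W\circ A}-cA\|\le c\eta\|A\|.\tag{4}$$

For the term $gg^T$ we use the identity
$$\|\overline M\|^2=\frac1{4N^2}\sum_{i,j,k,l}(M_{ij}-M_{il}-M_{kj}+M_{kl})^2.\tag{5}$$
It holds because the double differences are unchanged by centering, and for a centered matrix all cross terms sum to zero.

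Take $M=gg^T-\frac c4uu^T$. By the mean value theorem and Eq. 1, its double differences are
$$(g_i-g_k)(g_j-g_l)-\tfrac c4(u_i-u_k)(u_j-u_l)=(\omega_{ijkl}-c)\,\tfrac14(u_i-u_k)(u_j-u_l),$$
with $\omega_{ijkl}\in[e^{-\delta^2},1]$. Applying Eq. 5 to $M$ and to $\frac14uu^T$ gives
$$\|\overline{gg^T}-c\,\psi\psi^T\|\le c\eta|\psi|^2.\tag{6}$$

By Eqs. 3, 4 and 6, the left side of the claim is at most $\eta(\|A\|+|\psi|^2)$. This is at most $\sqrt2\,\eta\|K_{\rm lift}\|$, since $\|K_{\rm lift}\|^2\ge\|A\|^2+|\psi|^4$. $\Box$

Theorem 2 follows from Lemmas 1 and 2, because $\eta\le\delta^2/2$.

A simplex with edge $\delta$ has squared circumradius less than $\delta^2/2$, whereas Eq. 1 gives only $u_i\le\delta^2$. The sharp constant in the next lemma comes from showing that the total excess of the $u_i$ over $\delta^2/2$ is at most $\|A\|$.

**Lemma 3.** *Let $\delta\ge\rho_X/\sigma$. If $A=S+R$ with $S,R$ p.s.d. and $\operatorname{rank}S\le2$, then*
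$$|\psi|^2\le\lambda\|R\|+\tfrac34\delta^2\|A\|.$$

*Proof.* Put $h=\delta^2/2$, $v_i=\min(u_i,h)$ and $e_i=u_i-v_i$. If $e_i,e_j>0$, with $i=j$ allowed, then
$$2A_{ij}=u_i+u_j-|z_i-z_j|^2\ge e_i+e_j\ge2\sqrt{e_ie_j}.$$
Squaring and summing over these pairs shows that $\sum_ie_i\le\|A\|$.

Let $w_i=\min(R_{ii},h)$. Then $0\le w_i\le v_i\le u_i\le2h$ and $v_i-w_i\le S_{ii}$. Therefore
$$u_i^2-w_i^2=(u_i^2-v_i^2)+(v_i^2-w_i^2)\le3he_i+2hS_{ii}.$$
Also $\operatorname{tr}S\le\sqrt2\|S\|\le\sqrt2\|A\|$. Writing $\Omega=\sum w_i^2-\frac1N(\sum w_i)^2$, we obtain
$$4|\psi|^2=\sum u_i^2-\frac1N\Big(\sum u_i\Big)^2\le\Omega+(3+2\sqrt2)h\|A\|\le\Omega+3\delta^2\|A\|.\tag{7}$$

To bound $\Omega$, let $s=\sum(w_i/h)^2\in[0,N]$ and $t=\min(s,p)$. Since $\sum w_i\ge hs$, we have $\Omega\le h^2s(1-s/N)$. The diagonal entries of $R$ give $\|R\|\ge h\sqrt s$. Since $\operatorname{rank}R\le\operatorname{rank}A\le p$, we also have $\|R\|\ge\operatorname{tr}R/\sqrt p\ge hs/\sqrt p$. Together these give $hs\le\sqrt t\,\|R\|$, and so
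$$\Omega\le h\|R\|\sqrt t\,(1-t/N)\le h\Lambda\|R\|=4\lambda\|R\|.$$
The second inequality holds because $\sqrt t(1-t/N)$ increases up to $t=N/3$ and decreases afterward. Substituting in Eq. 7 proves the claim. $\Box$

**Corollary 1.** *Under the hypotheses of Lemma 3, there is a nonnegative multiple $U$ of $\psi\psi^T$ with*
$$\|U\|\le\lambda\|R\|,\qquad D(K_{G(\sigma)},A+U)\le\tfrac32\delta^2.$$

*Proof.* Choose $U$ with $\|U\|=\min(|\psi|^2,\lambda\|R\|)$. By Lemma 3,
$$\|K_{\rm lift}-(A+U)\|\le\tfrac34\delta^2\|A\|\le\tfrac34\delta^2\|A+U\|.$$
Now apply Lemma 1 and Theorem 2, and note that $\frac34+\frac1{\sqrt2}<\frac32$. $\Box$

*Proof of Theorem 1.*

*Upper bound.* For $k=1$, apply Corollary 1 with $S=0$ and $R=A$. Since $\langle A,U\rangle\ge0$, the angle between $A$ and $A+U$ has tangent at most $\|U\|/\|A\|\le\lambda$. Lemma 1 gives $D(A+U,A)\le\Phi(\lambda)$, and the triangle inequality gives the bound. For $k=2$, see Appendix B.

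*Lower bound.* Let $m=\lfloor n\rfloor+1$, so that $2\le m\le\min(p+1,N-1)$. Place $m$ of the $z_i$ at the vertices of a regular simplex in $\mathbb R^p$ with edge $\delta$ and center $0$. Place the others at $0$.

With $h=\delta^2/2$, the vertices have $u_i=h(1-1/m)$. Moreover $A=h\Pi$, where $\Pi$ is the rank-$(m-1)$ orthogonal projector onto zero-sum vectors supported on the vertices. The vector $\psi$ is constant on the vertices, so $A\psi=0$. Its size is $|\psi|^2=\frac14h^2(1-1/m)^2\,m(1-m/N)$. Thus
$$\gamma:=\frac{|\psi|^2}{\|A\|}=\frac{\delta^2}8\Big(1-\frac1m\Big)^{3/2}\sqrt m\Big(1-\frac mN\Big)\ge\frac{\delta^2}8\Big(\Lambda-\frac{\sqrt n}N-\frac3{2\sqrt m}\Big)\ge\lambda-\frac{\delta^2}4.$$
Here we used $n<m\le n+1$, $(1-1/m)^{3/2}\ge1-\frac3{2m}$, and $\sqrt n/N\le1/3$.

Let $Y$ have one nonzero column, equal to $\delta$ on the vertices and $0$ elsewhere. Its centered linear and Gaussian Gram matrices are both positive multiples of $\psi\psi^T$. For either of them as $L$, we have $\mathrm{CKA}(A,L)=0$ and $\mathrm{CKA}(K_{\rm lift},L)=\Phi(\gamma)$. By Theorem 2, whose proof uses only Eq. 1, the Gaussian–linear difference is at least
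$$\Phi(\gamma)-\delta^2/\sqrt2\ge\Phi(\lambda)-\delta^2,$$
because $\Phi$ is increasing and $1$-Lipschitz.

These configurations may have median distance zero. Approximate them by configurations $X,Y$ of distinct points with diameter $\delta$, and take bandwidths $1/d_X$ and $1/d_Y$. Each ratio of eccentricity to bandwidth is then $\delta$, and all the Gram matrices converge to those just considered. The lower bound follows for both values of $k$.

*Uniformity.* As $\min(N,p)\to\infty$, we have $\Lambda\ge\frac23\sqrt n\to\infty$. For $\lambda\le\Lambda^{1/3}$, Eq. 2 gives
$$|E_k/\Phi(\lambda)-1|\le24\sqrt{1+\lambda^2}/\Lambda=O(\Lambda^{-2/3}).$$
At $\lambda=\Lambda^{1/3}$, both $E_k$ and $\Phi(\lambda)$ therefore equal $1-O(\Lambda^{-2/3})$. Both are nondecreasing in $\delta$ and at most $1$, so the same holds for all larger $\lambda$. $\Box$

### 3.2 Locating the nonlinear range of a given representation

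Let $\tilde x_i=x_i-\bar x$ and $\Sigma=\frac1N\sum\tilde x_i\tilde x_i^T$, and let $\operatorname{Var}$ denote variance over the examples, with divisor $N$. Define
$$\kappa^2=\frac{\operatorname{Var}(|\tilde x_i|^2)}{4d_X^2\|\Sigma\|},\qquad b=\mathrm{CKA}(K_{\rm lin},\psi\psi^T),\qquad \mu^4=\frac{\sum_i(\tilde x_i^T\Sigma\tilde x_i)\,|\tilde x_i|^4}{d_X^4\sum_i\tilde x_i^T\Sigma\tilde x_i},$$
with $b=0$ if $\psi=0$. None of these depends on $\sigma$. The number $\kappa$ measures the size of the added feature, and $b$ measures how well the linear kernel is already aligned with it. The number $\mu\le\rho_X$ is an averaged eccentricity.

**Theorem 3.** *Let $\Delta=D(K_{G(\sigma)},K_{\rm lin})$, $\delta=\rho_X/\sigma$, $\gamma=(\kappa/\sigma)^2$, and*
$$\Gamma=\frac{\gamma\sqrt{1-b^2}}{\sqrt{1+2b\gamma+\gamma^2}}.$$
*For every $X$ and every $\sigma>0$:*

*(a) $(\Gamma-\delta^2)/\sqrt2\le\Delta\le\Gamma+\delta^2/\sqrt2$. If $b=0$, then $|\Delta-\Phi(\gamma)|\le\delta^2/\sqrt2$.*

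*(b) $\Delta\le(\kappa^2+\frac32\mu^2)/\sigma^2$.*

*Proof.* (a) We have $\|A\|=N\|\Sigma\|/(\sigma d_X)^2$ and $|\psi|^2=N\operatorname{Var}(|\tilde x_i|^2)/(4\sigma^4d_X^4)$, so $|\psi|^2/\|A\|=\gamma$. The matrix $K_{\rm lift}/\|A\|$ has component $1+b\gamma$ along $A$, and an orthogonal component of norm $\gamma\sqrt{1-b^2}$. Its angle with $A$ therefore has sine $\Gamma$. Apply Lemma 1 and Theorem 2. If $b=0$ and $\psi\ne0$, then $L=\psi\psi^T$ attains the upper bound in Lemma 1, so $D(K_{\rm lift},A)=\Phi(\gamma)$. This equality is trivial if $\psi=0$.

(b) By Eq. 3,
$$\|\overline{K_{G(\sigma)}}-A\|\le|Hg|^2+\|(\mathbf 1\mathbf 1^T-W)\circ A\|.$$
Since $|g_i-g_j|\le\frac12|u_i-u_j|$ for all $i,j$, the first term is at most $|\psi|^2=\gamma\|A\|$. Using $1-e^{-s}\le s$ in Eq. 3,
$$0\le1-W_{ij}\le\tfrac14\big(u_i+u_j+|z_i-z_j|^2\big)\le\tfrac34(u_i+u_j).$$
The second term is thus at most $\frac32(\sum_{i,j}u_i^2A_{ij}^2)^{1/2}$. This equals $\frac32(\mu/\sigma)^2\|A\|$, because $\sum_jA_{ij}^2$ is proportional to $\tilde x_i^T\Sigma\tilde x_i$. Apply Lemma 1. $\Box$

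The denominator of $\Gamma$ lies between $\max(1,\gamma)$ and $2\max(1,\gamma)$. Part (a) therefore gives a necessary and sufficient condition for convergence.

**Corollary 2.** *Along any sequence of representations and bandwidths with $\rho_X/\sigma\to0$, with $N$ and $p$ free to vary, $\Delta\to0$ if and only if $\min(1,\kappa^2/\sigma^2)\sqrt{1-b^2}\to0$.*

*Note on effective dimension.* Let $\nu$ be the coefficient of variation of the $|\tilde x_i|^2$, and let $r=(\operatorname{tr}\Sigma)^2/\|\Sigma\|^2$ be the effective dimension. The mean squared pairwise distance is at most $3\operatorname{tr}\Sigma$, so $d_X^2\le6\operatorname{tr}\Sigma$ by Markov's inequality. Hence
$$\kappa^2=\frac{\operatorname{tr}\Sigma}{4d_X^2}\,\nu^2\sqrt r\ \ge\ \frac{\nu^2\sqrt r}{24}.$$
Thus $\kappa$ grows at least like $r^{1/4}$ in every family of representations with $\nu$ bounded below.

*Note on outliers.* Part (b) does not involve the diameter. For growing i.i.d. samples from a fixed nonatomic distribution with finite sixth moment, $\kappa$ and $\mu$ stay bounded almost surely. If the support is unbounded, $\rho_X$ diverges.

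## 4 Illustration

The following examples are computed in closed form. Details are in Appendix A.

*The two versions of CKA can disagree completely at eccentricity one.* Let $Y$ be the $N$ vertices of a regular simplex. Let $X$ consist of the $m$ vertices of a regular simplex and $N-m$ copies of its center. If $m=N-\lceil N^{3/4}\rceil$, then $\rho_X=\rho_Y=1$ for large $N$. Yet for every fixed $\sigma$, however large,
$$\mathrm{CKA}(K_{\rm lin},L_{\rm lin})\to1,\qquad\mathrm{CKA}(K_{G(\sigma)},L_{G(\sigma)})\to0\qquad(N\to\infty).$$
Table 1 shows the same construction with $m=3N/4$, where again $\rho_X=\rho_Y=1$.

**Table 1.** CKA values from Eq. 8.

| $N$ | Linear | Gaussian, $\sigma=1$ | Gaussian, $\sigma=2$ | Gaussian, $\sigma=4$ |
|---|---|---|---|---|
| $10^2$ | 0.86 | 0.86 | 0.87 | 0.87 |
| $10^4$ | 0.87 | 0.31 | 0.72 | 0.86 |
| $10^6$ | 0.87 | 0.03 | 0.13 | 0.44 |

*The fourth root is needed at every eccentricity.* For each $\rho\ge1$ and integer $m\ge10$, there is a representation with $N=4m$, $p=m-1$ and eccentricity exactly $\rho$ such that, for all $\sigma$,
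$$\Delta\ge\Phi\Big(\frac{\sqrt m}{60}\,\frac{\rho^2}{\sigma^2}\Big)-\frac{\rho^2}{\sqrt2\,\sigma^2}.$$

*The order in Theorem 2 is optimal.* For the four vertices of a square, $K_{\rm lift}=A$. With $\delta=\rho_X/\sigma$,
$$D(K_{G(\sigma)},K_{\rm lift})\ge\Phi\big(\tanh(\delta^2/8)/\sqrt2\big)\sim\frac{\delta^2}{8\sqrt2}\qquad(\delta\to0).$$

## 5 Conclusions

The worst-case difference between Gaussian and linear CKA is $\Phi(\Lambda\rho^2/8\sigma^2)$, up to an absolute multiple of $(\rho/\sigma)^2$, whether one kernel or both are Gaussian. For $\sigma\gg\rho$, Gaussian CKA always behaves like linear CKA of the lifted representation. It behaves like linear CKA of the original representation, uniformly in the second kernel, exactly when the added feature is small or is already aligned with the linear kernel. In the range $\rho\ll\sigma\ll\kappa$, the centered Gaussian Gram matrix is dominated by the distances of the examples from their centroid.

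## 6 Future Work

The additive terms in Eq. 2 leave the optimal constant undetermined in low dimension, and the constant in Theorem 2 is known only to within a factor of $8$. Our results concern the plug-in CKA used in [3]. Debiased CKA uses matrices that are not p.s.d., so Lemma 1 does not apply to it, and its worst-case behavior remains to be determined.

## References

[1] C. Cortes, M. Mohri and A. Rostamizadeh, "Algorithms for learning kernels based on centered alignment," *J. Mach. Learn. Res.* 13, 2012.

[2] S. Kornblith, M. Norouzi, H. Lee and G. Hinton, "Similarity of neural network representations revisited," *ICML*, 2019.

[3] S. A. Alvarez, "Gaussian RBF centered kernel alignment (CKA) in the large bandwidth limit," arXiv:2112.09305, 2021. Journal version: *IEEE Trans. Pattern Anal. Mach. Intell.* 45, 2023.

[4] S. A. Alvarez, "Data eccentricity, asymptotics of Gaussian RBF reproducing kernel Hilbert space, and kernel PCA," arXiv:2607.21823, 2026.

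[5] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," *SIAM J. Matrix Anal. Appl.* 42, 2021.

[6] P.-O. Amblard et al., "Mesures d'indépendance dans des RKHS en limite plate," *GRETSI*, 2022.

[7] C. Zhu, S. Yao, X. Zhang and X. Shao, "Distance-based and RKHS-based dependence metrics in high dimension," arXiv:1902.03291, 2019.

[8] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.* 38, 2010.

[9] N. El Karoui, "On information plus noise kernel random matrices," *Ann. Statist.* 38, 2010.

## Appendix

### A. Details of the examples in Section 4

*Eccentricity one.* More than half of the pairs in $X$ are at the maximum distance, so $\rho_X=1$. The same holds for $Y$. Both centered Gram matrices of $Y$ are positive multiples of $H$.

Let $h=1/(2\sigma^2)$ and $a=1-e^{-h}$, and let $\Pi$ be the projector from the proof of Theorem 1. The matrix $K_{G(\sigma)}-a\Pi$ is constant on blocks. Its entries are $e^{-h}+a/m$ between vertices, $e^{-h(1-1/m)/2}$ between a vertex and a center, and $1$ between centers. Hence $\overline{K_{G(\sigma)}}=a\Pi+a'\chi\chi^T$, where $\chi=\psi/|\psi|$ satisfies $\Pi\chi=0$, and
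$$a'=m(1-m/N)\big(1-2e^{-h(1-1/m)/2}+e^{-h}+a/m\big).$$
It follows that
$$\mathrm{CKA}(K_{\rm lin},L_{\rm lin})=\sqrt{\frac{m-1}{N-1}},\qquad \mathrm{CKA}(K_{G(\sigma)},L_{G(\sigma)})=\frac{a(m-1)+a'}{\sqrt{N-1}\,\sqrt{a^2(m-1)+a'^2}}.\tag{8}$$
For $m=N-\lceil N^{3/4}\rceil$, we have $a'\sim N^{3/4}(1-e^{-h/2})^2$. The first quantity therefore tends to $1$, and the second is $O(N^{-1/4})$.

*Prescribed eccentricity.* Let $v_1,\dots,v_m\in\mathbb R^{m-1}$ be a regular simplex with unit edge and center $0$. For $t\in(0,1]$, take the $4m$ rows $v_i,\,tv_i,\,tv_i,\,0$, for $1\le i\le m$. The diameter is $1$.

At $t=1$, there are $9m(m-1)>8m^2$ ordered pairs at distance $1$, so the median is $1$. For any $t$, the $3m$ inner points account for more than half of the pairs, so the median is at most $t$. By continuity, some $t$ gives median $1/\rho$.

Each of the four groups of $m$ rows sums to zero, and $\psi$ is constant on each group. Hence $A\psi=0$ and $b=0$. With $h=\rho^2/(2\sigma^2)$,
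$$\|A\|=(1+2t^2)h\sqrt{m-1}\le3h\sqrt{m-1}.$$
The first and last groups alone give $|\psi|^2\ge\frac18mh^2(1-1/m)^2$. Therefore
$$\gamma\ge\frac h{24}(1-1/m)^{3/2}\sqrt m\ge\frac{\sqrt m}{60}\,\frac{\rho^2}{\sigma^2},$$
and Theorem 3(a) applies.

*The square.* All $u_i$ are equal, so $\psi=0$. The Gaussian Gram matrix is the Kronecker square of $\left(\begin{smallmatrix}1&w\\w&1\end{smallmatrix}\right)$, where $w=e^{-\delta^2/4}$. After centering, it has eigenvalue $1-w^2$ on the two-dimensional range of $A$. It has eigenvalue $(1-w)^2$ on the vector $y$ of signs that alternate around the square. For $L=yy^T$, we get $\mathrm{CKA}(A,L)=0$ and
$$\mathrm{CKA}(K_{G(\sigma)},L)=\Phi\Big(\frac{1-w}{\sqrt2\,(1+w)}\Big)=\Phi\big(\tanh(\delta^2/8)/\sqrt2\big).$$

### B. The upper bound in Theorem 1 for two Gaussian kernels

Applying the one-kernel bound twice would give $2\Phi(\lambda)$. To avoid the factor $2$, we use Corollary 1 with $S\ne0$.

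Let $B$ and $\varphi$ be the analogs of $A$ and $\psi$ for $Y$. Let $P$ be the orthogonal projector onto $A^{1/2}\operatorname{span}\{\psi,\varphi\}$, and form the standard Schur complement splitting
$$S=A^{1/2}PA^{1/2},\qquad R=A^{1/2}(I-P)A^{1/2}.$$
Both matrices are p.s.d., $A=S+R$, $\operatorname{rank}S\le2$, and $R\psi=R\varphi=0$. Split $B=T+R'$ in the same way.

Corollary 1 provides nonnegative multiples $U$ of $\psi\psi^T$ and $V$ of $\varphi\varphi^T$ such that $\|U\|\le\lambda\|R\|$, $\|V\|\le\lambda\|R'\|$, and
$$|\mathrm{CKA}(K_{G(\sigma_1)},L_{G(\sigma_2)})-\mathrm{CKA}(A+U,B+V)|\le3\delta^2.$$
It remains to prove
$$|\mathrm{CKA}(A+U,B+V)-\mathrm{CKA}(A,B)|\le\Phi(\lambda).\tag{9}$$

Put $\alpha=\|A+U\|$ and $\beta=\|B+V\|$. All the matrices involved are p.s.d., so
$$\alpha^2\ge\|S+U\|^2+\|R\|^2,\qquad\beta^2\ge\|T+V\|^2+\|R'\|^2.$$
Since $\langle U,R'\rangle=\langle R,V\rangle=0$,
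$$J:=\langle A+U,B+V\rangle-\langle A,B\rangle=\langle U,T+V\rangle+\langle S,V\rangle\ge0.$$

Let $q=\Phi(\lambda)^2$, so that $(1-q)\lambda^2=q$. Add $q\langle S,T\rangle\ge0$ to $J$ and apply the Cauchy–Schwarz inequality, first for matrices and then in $\mathbb R^2$:
$$\begin{aligned}
J&\le\langle U+qS,\,T+V\rangle+(1-q)\langle S,V\rangle\\
&\le\|U+qS\|\,\|T+V\|+(1-q)\lambda\|S\|\,\|R'\|\\
&\le\beta\sqrt{\|U+qS\|^2+q(1-q)\|S\|^2}.
\end{aligned}$$
The expression under the root equals
$$q\|S+U\|^2+(1-q)\|U\|^2\le q\big(\|S+U\|^2+\|R\|^2\big)\le q\alpha^2.$$
We conclude that
$$J\le\Phi(\lambda)\,\alpha\beta.\tag{10}$$
Since $\alpha\beta\ge\|A\|\|B\|$ and $\langle A,B\rangle\ge0$, dividing by $\alpha\beta$ gives
$$\mathrm{CKA}(A+U,B+V)\le\mathrm{CKA}(A,B)+\Phi(\lambda).$$

For the other direction, the derivation of Eq. 10 remains valid with $(B,T,R',V)$ replaced by $(A,S,R,U)$, because $\langle U,R\rangle=0$. It then reads $\alpha^2-\|A\|^2\le\Phi(\lambda)\alpha^2$, that is, $\|A\|^2\ge(1-\Phi(\lambda))\alpha^2$. Likewise $\|B\|^2\ge(1-\Phi(\lambda))\beta^2$. Using $J\ge0$,
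$$\mathrm{CKA}(A+U,B+V)\ge\frac{\langle A,B\rangle}{\alpha\beta}\ge(1-\Phi(\lambda))\,\mathrm{CKA}(A,B)\ge\mathrm{CKA}(A,B)-\Phi(\lambda).$$
This proves Eq. 9 and completes the proof of Theorem 1. $\Box$
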